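# The global optimum of a fully trained shallow network is a ridgelet transform exactly for self-decomposable activations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine when the global optimum of the backpropagation (BP) training problem of a shallow network is a ridgelet transform. Earlier ridgelet theorems fix the distribution of the hidden parameters or assume that it becomes uniform. We optimize this distribution, with bounded hidden weights and a ridge penalty on the output weights. For self-decomposable activations, which include tanh, erf, arctan, softplus and ReLU, every global minimizer is an explicit ridgelet transform of the fitted function. Its hidden parameters are distributed in proportion to the modulus of the spectrum, and the minimizers of finite networks on noisy samples converge to this distribution. For all other activations in our class, including GELU and the Gaussian, the optimal parameters cannot be a linear transform of the function. We also show that when the hidden distribution is fixed, the classic ridgelet transform is optimal only for power laws.

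## 1 Introduction

BP moves the hidden and the output parameters of a network together, so its objective is not convex. For wide shallow networks, mean-field theory gives conditions under which gradient methods nevertheless approach a global minimum (Chizat and Bach, 2018; Mei et al., 2018). It does not provide a formula for the minimizer, and such a formula is our subject.

Sonoda et al. (2018) observed that trained parameters gather where the ridgelet spectrum of the target is strong. Their main theorem fixes a base measure $\lambda$ of hidden parameters and writes the optimal output weights as an integral transform of the target. Thus the hidden layer is not trained. Moreover, the kernel of the transform is defined by an operator equation and need not be a ridge function $\rho(a\cdot x-b)$. Sonoda et al. (2021a) obtained a ridge function for periodic activations, up to a remainder. They also proved convergence of finite minimizers, *assuming* that the hidden parameters become uniformly distributed. Neither theorem says where the optimal hidden parameters lie.

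The following example shows what happens when they are optimized. Take noisy samples of $f(x)=e^{-x^2/2}$ on $[-1,1]$, and fit units $c_j\tanh(a_jx-b_j)$ with $|a_j|\le A$. Let the width and the sample size grow, and lower the ridge penalty slowly. At the global minimum, all but a vanishing fraction of the units approach $|a_j|=A$, and their output weights approach a common modulus. The centers $t_j=b_j/a_j$ become distributed with density proportional to
$$e^{-t^2/2}\,\bigl|\sin(\pi t/2A)\bigr| .$$
This is the modulus of a ridgelet transform of $f$. See § 3 for the calculation.

In this study, we prove such a formula in every dimension and characterize the activations for which a linear formula exists (Theorem 4.3). We then pass to finite networks, with no assumption on the distribution of their parameters (Theorem 4.4). Finally, we return to a fixed $\lambda$ and determine when the classic transform is optimal (Theorem 4.5).

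## 2 Preliminaries

We set up the training problem and its counterpart in the function space. The central notion is self-decomposability of the activation.

### 2.1 Mathematical Notation

We write $\widehat f(\xi)=\int f(x)e^{-ix\cdot\xi}dx$. The relation $f\equiv g$ means that $f-g$ is affine. $\mathcal D$ denotes the space of real functions $\phi$ with $\widehat\phi\in C_c^\infty(\mathbb R^m\setminus\{0\})$.

For a finite signed measure $\Gamma$, we write $\Gamma^\pm$ for its positive and negative parts, $|\Gamma|$ for its variation, $\|\Gamma\|$ for the mass of $|\Gamma|$, and $\widetilde\Gamma$ for its reflection in the origin. Vague convergence is tested against $C_0$, the continuous functions vanishing at infinity.

### 2.2 Problem Settings

**Activation Function.** Throughout, $\sigma:\mathbb R\to\mathbb R$ is continuous and not affine, $\sigma''$ is a finite signed measure, and $\widehat\sigma$ is smooth on $\mathbb R\setminus\{0\}$. We use $\widehat\sigma$ only on that set. In particular, $\sigma$ is Lipschitz. The function $h(\omega):=|\omega\widehat\sigma(\omega)|$ is even, is not identically zero, and is at most $\|\sigma''\|/|\omega|$. By iteration,
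$$0<r\le1\ \text{ and }\ h(\omega)\le h(\omega/r)\text{ for all }\omega\quad\Longrightarrow\quad r=1.\tag{1}$$

We call $\sigma$ *self-decomposable* if it satisfies two conditions.

- **(D1)** $\sigma(t_0-t)\equiv\epsilon\,\sigma(t_0+t)$ for some $t_0\in\mathbb R$ and $\epsilon\in\{\pm1\}$.
- **(D2)** For each $0<r<1$, there is a signed measure $k_r$ with $\|k_r\|\le1$ and $r^{-1}\widehat\sigma(\omega/r)=\widehat{k_r}(\omega)\widehat\sigma(\omega)$.

Translating $\sigma$ only shifts the biases, so we take $t_0=0$ whenever (D1) holds. By taking two derivatives, the identity in (D2) is equivalent to
$$\sigma(rt)\equiv\int[\sigma(t-z)-\sigma(-z)]\,dk_r(z).\tag{2}$$
Thus a flatter unit is a mixture of steeper units, at no extra cost. For a distribution function $\sigma$ and probability measures $k_r$, this is Lévy's self-decomposability (Sato, 1999, § 15). We call $\sigma$ *strict* if, in addition, each $k_r$ has either norm less than one or an everywhere positive density.

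**Neural Network.** Let $K=-K\subset\mathbb R^m$ be a compact convex set with nonempty interior, such as a ball or a cube. Put $\Theta=K\times\mathbb R$ and $\partial\Theta=\partial K\times\mathbb R$. For $w=(a,b)$, let $\sigma_w(x)=\sigma(a\cdot x-b)-\sigma(-b)$. The network is
$$g_\theta=q+\frac1p\sum_{j=1}^pc_j\sigma_{w_j},\qquad w_j\in\Theta,\quad c_j\in\mathbb R,$$
where $q$ is an unpenalized affine function. It absorbs the constants $\sigma(-b_j)$, which we subtract only to have $|\sigma_w(x)|\le C|x|$ on $\Theta$.

**Cost Function.** Let $\mu$ be a probability measure on $\mathbb R^m$ with finite second moment, and let $f\in L^2(\mu)$. We observe i.i.d. pairs with $x_i\sim\mu$ and $y_i=f(x_i)+e_i$, where $\mathbb E[e_i\mid x_i]=0$ and $\mathbb E[e_i^2\mid x_i]$ is bounded. BP training minimizes
$$L_n(\theta)=\frac1n\sum_{i=1}^n|y_i-g_\theta(x_i)|^2+\frac\beta p\sum_{j=1}^pc_j^2\tag{3}$$
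over all parameters. Apart from $q$ and the non-periodic activation, this is the objective of Sonoda et al. (2021a).

### 2.3 Integral Representation of Neural Network

For a finite signed measure $\Gamma$ on $\Theta$, put $S[\Gamma]=\int\sigma_w\,d\Gamma(w)$. We say that $\Gamma$ *represents* $g$ if $g\equiv S[\Gamma]$.

**Function Class.** Let $\mathcal V$ be the space of represented functions, and let $\|g\|_{\mathcal V}$ be the infimum of $\|\Gamma\|$ over the measures representing $g$. A measure attaining it is *optimal for* $g$.

We call $\mu$ *determining* if no nonzero $g\in\mathcal V$ vanishes on $\operatorname{supp}\mu$. Full support is sufficient. If $\sigma'$ has a bounded holomorphic extension to a strip, as for tanh, erf, arctan and softplus, then $\mathcal V$ consists of analytic functions, and it suffices that the support has an interior point.

**Symmetry.** Under (D1) we have $\sigma_{-w}\equiv\epsilon\sigma_w$, so the units $(w,c)$ and $(-w,\epsilon c)$ are interchangeable. The symmetrization $\Gamma^\circ=(\Gamma+\epsilon\widetilde\Gamma)/2$ removes this ambiguity. We call $\Gamma$ *symmetric* if $\Gamma=\Gamma^\circ$.

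**Brief History.** The norm $\|\cdot\|_{\mathcal V}$ is a variation norm in the sense of Barron (1993) and Bach (2017). For ReLU, Ongie et al. (2020) and Parhi and Nowak (2021) expressed it through the Radon transform, and the ReLU case of Theorem 4.3(i) is essentially contained in their work. Unser (2022) treated other symmetric activations, including sigmoids, with hidden weights of length exactly one. Once the length can vary, a non-homogeneous activation gives many representations of the same function, and one has to find out which is selected. Sonoda et al. (2021b) describe this redundancy and the minimizer of a Hilbert norm adapted to $\sigma$.

### 2.4 Ridgelet Transform

The ridgelet transform (Murata, 1996; Candès, 1998; Sonoda and Murata, 2017) is
$$R_\rho[f](a,b)=\int f(x)\rho(a\cdot x-b)\,dx=\frac1{2\pi}\int\widehat f(\omega a)\,\overline{\widehat\rho(\omega)}\,e^{i\omega b}d\omega.\tag{4}$$
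We take the second expression as the definition, in the $L^2$ sense if necessary. We require only that $\widehat\rho$ be smooth on $\mathbb R\setminus\{0\}$ with $\widehat\rho(-\omega)=\overline{\widehat\rho(\omega)}$. We call $\rho$ *admissible* if
$$(2\pi)^{m-1}\int\widehat\sigma(\omega)\overline{\widehat\rho(\omega)}\,|\omega|^{-m}d\omega=1$$
with absolute convergence. The classic transform uses an admissible $\rho$ and all $a\in\mathbb R^m$.

We also need a version with $a\in\partial K$. Let $\nu$ be the measure on $\partial K$ for which the polar coordinates $\xi=\omega a$, $\omega>0$, give $d\xi=\omega^{m-1}d\omega\,d\nu(a)$. When $\widehat\sigma$ has no zeros, put
$$\overline{\widehat{\rho^*}(\omega)}=\frac{|\omega|^{m-1}}{2(2\pi)^{m-1}\widehat\sigma(\omega)},\qquad \mathcal R[f]=R_{\rho^*}[f](a,b)\,d\nu(a)\,db.\tag{5}$$
A Schwartz function $f$ is *regular* if the functions $\omega\mapsto\widehat f(\omega a)\overline{\widehat{\rho^*}(\omega)}$, $a\in\partial K$, are bounded in $H^1(\mathbb R)$. Every $f\in\mathcal D$ is regular. For tanh, so are Gaussians and all band-limited Schwartz functions. Proposition 4.2 extends $\mathcal R$ beyond regular functions.

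### 2.5 BP in the Function Space

For a probability measure $\lambda$ on $\Theta$ and $\gamma\in L^2(\lambda)$, consider
$$L[\gamma,\lambda,q]=\|f-q-S[\gamma\lambda]\|_{L^2(\mu)}^2+\beta\|\gamma\|_{L^2(\lambda)}^2.\tag{6}$$
A finite network corresponds to $\lambda=p^{-1}\sum_j\delta_{w_j}$ and $\gamma(w_j)=c_j$. Sonoda et al. (2018) minimize over $\gamma$. Training the hidden layer means minimizing over $\lambda$ as well.

We use a standard reduction. Put $\Gamma=\gamma\lambda$. By the Cauchy–Schwarz inequality, $\|\gamma\|_{L^2(\lambda)}\ge\|\Gamma\|$. For $\Gamma\ne0$, equality holds exactly when $|\gamma|=\|\Gamma\|$ almost everywhere and $\lambda=|\Gamma|/\|\Gamma\|$. Hence (6) reduces to the minimization of
$$\|f-g\|_{L^2(\mu)}^2+\beta\|\Gamma\|^2\qquad\text{subject to }g\equiv S[\Gamma].\tag{7}$$
The measure in any minimizer is optimal for its output $g$. For $f\in\mathcal V$, the ridgeless version of the problem is to find an optimal measure for $f$ itself.

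### 2.6 Main Problem

We seek a ridge function that gives the joint minimizer of (6) through (4), together with a necessary and sufficient condition on $\sigma$ for optimal measures to be given by a linear transform.

## 3 Details on Motivating Examples

We check self-decomposability for common activations and then derive the formula in the introduction.

### 3.1 Activation Functions

The last column of the table is used in Theorem 4.5. It refers to
$$C_s=(2\pi)^{m-1}\int|\widehat\sigma(\omega)|^2|\omega|^{s-m}d\omega .$$

| $\sigma$ | $\widehat\sigma$, up to a constant | Self-decomposable | $C_s<\infty$ |
|---|---|---|---|
| tanh | $1/\sinh(\pi\omega/2)$ | yes, strict | $s>m+1$ |
| erf | $e^{-\omega^2/4}/\omega$ | yes, strict | $s>m+1$ |
| arctan | $e^{-\lvert\omega\rvert}/\omega$ | yes, strict | $s>m+1$ |
| softplus | $1/(\omega\sinh\pi\omega)$ | yes, strict | $s>m+3$ |
| ReLU | $1/\omega^2$ | yes, strict | never |
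| GELU | $(1+\omega^2)e^{-\omega^2/2}/\omega^2$ | no | $s>m+3$ |
| Gaussian | $e^{-\omega^2/2}$ | no | $s>m-1$ |
| hard tanh | $\sin\omega/\omega^2$ | no | $m+1<s<m+3$ |

All eight functions satisfy (D1), so only (D2) needs checking.

**Sigmoids.** For tanh, $\widehat{k_r}(\omega)=\sinh(\pi\omega/2)/(r\sinh(\pi\omega/2r))$. The classical integral
$$\int\frac{e^{-i\omega z}\sin\alpha}{\cosh z+\cos\alpha}\,dz=2\pi\frac{\sinh\alpha\omega}{\sinh\pi\omega},\qquad0<\alpha<\pi,$$
shows that $k_r$ has the probability density $\sin(\pi r)/[\pi(\cosh2rz+\cos\pi r)]$. The logistic function follows by rescaling. For erf, $k_r$ is a normal law, and for arctan it is a Cauchy law.

**Rectifiers.** For ReLU, $k_r=r\delta_0$. For softplus, $k_r$ is $r$ times a dilate of the probability measure obtained for tanh.

**Counterexamples.** Condition (D2) makes $h$ nonincreasing on $(0,\infty)$, which excludes the Gaussian and hard tanh. For GELU, let $N_r$ be the centered normal law with variance $r^{-2}-1$. The identity in (D2) forces
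$$k_r=r^{-1}N_r-(r^{-1}-r)\,N_r*\tfrac12e^{-|z|}.$$
The convolution has density at most $1/2$. Hence $k_r([-\frac14,\frac14])\ge1+\frac12(1-r)+o(1-r)$ as $r\uparrow1$, and (D2) fails.

### 3.2 Ridgelet Spectrum

Let $m=1$, $K=[-A,A]$ and $\sigma=\tanh$. Then $\nu=A(\delta_A+\delta_{-A})$ and $\overline{\widehat{\rho^*}(\omega)}=i\sinh(\pi\omega/2)/2\pi$. For $f(x)=e^{-x^2/2}$, formula (4) gives
$$R_{\rho^*}[f](A,At)=\frac1{2\pi A}\operatorname{Im}f\Bigl(t+\frac{i\pi}{2A}\Bigr)=-\frac{e^{\pi^2/8A^2}}{2\pi A}\,e^{-t^2/2}\sin\frac{\pi t}{2A}.$$
The statement in the introduction now follows from Theorem 4.4(b).

## 4 Theory

We state the results in this section and prove them in Appendix B. The dimension $m\ge1$ and the set $K$ are arbitrary.

### 4.1 Integral Representation of Neural Network

Identity (2) moves mass from the interior of $\Theta$ to $\partial\Theta$ without changing the represented function. Two properties control this operation.

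**Proposition 4.1.** *Let $\sigma$ be self-decomposable.*

*(a) $\widehat\sigma$ has no zeros. In particular, $k_r$ is unique.*

*(b) If $0<r<1$ and $\|k_r\|=1$, then $k_r$ has unbounded support.*

### 4.2 Ridgelet Transform

**Proposition 4.2.** *Let $\sigma$ be self-decomposable. A function has at most one symmetric representing measure carried by $\partial\Theta$. For regular $f$, this measure exists and equals $\mathcal R[f]$ in (5).*

We write $\mathcal R[g]$ for this measure whenever it exists. This extends (5) linearly. For the unit sphere, the proposition is a form of the filtered back-projection formula of Unser (2022). The new point is its optimality among representations at all scales, to which we now turn.

### 4.3 Main Result

**Theorem 4.3.** *(i) Let $\sigma$ be self-decomposable. Then $\mathcal R[g]$ exists and is optimal for every $g\in\mathcal V$. For every $\mu$, $f\in L^2(\mu)$ and $\beta>0$, the minimum of (6) over $(\gamma,\lambda,q)$ is attained. Every global minimizer, with output $g$, satisfies*
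$$(\gamma\lambda)^\circ=\mathcal R[g].$$
*If $M=\|\mathcal R[g]\|>0$, then moreover*
$$\frac{\lambda+\widetilde\lambda}2=\frac{|\mathcal R[g]|}M,\qquad|\gamma|=M\quad\lambda\text{-a.e.}$$
*If $\mu$ is determining, then $g$ is the unique minimizer $f_\beta$ of $\|f-g\|_{L^2(\mu)}^2+\beta\|\mathcal R[g]\|^2$ over $\mathcal V$.*

*(ii) Conversely, if some linear map assigns to each $g\in\mathcal V$ an optimal measure for $g$, then $\sigma$ is self-decomposable.*

The ridge function $\rho^*$ depends only on $\sigma$ and $m$. Part (ii) assumes neither continuity nor an integral form of the map. Thus, for GELU or the Gaussian, no modification of the ridgelet kernel can solve the ridgeless problem.

**Finite Networks.** Let $p=p_n\to\infty$ and $\beta=\beta_n$ in (3). Let $\theta_n$ be measurable in the data and satisfy $L_n(\theta_n)\le\inf L_n+o(\beta_n)$. Denote the symmetrized scatter plot of its parameters by
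$$\pi_n=\frac1{2p}\sum_{j=1}^p\bigl(\delta_{(w_j,c_j)}+\delta_{(-w_j,\epsilon c_j)}\bigr).$$

**Theorem 4.4.** *Let $\sigma$ be self-decomposable and $\mu$ be determining. Assume one of the following.*

*(a) $\beta_n=\beta>0$ is fixed. In this case put $g^*=f_\beta$.*

*(b) $\beta_n\to0$, $\beta_n\min\{p_n,\sqrt n\}\to\infty$, $\sigma$ is strict and $f$ is regular. In this case put $g^*=f$.*

*If $M=\|\mathcal R[g^*]\|>0$, then, weakly in probability,*
$$\pi_n\longrightarrow\frac1M\bigl(\mathcal R[g^*]^+\otimes\delta_M+\mathcal R[g^*]^-\otimes\delta_{-M}\bigr).$$

So the modulus of the spectrum gives the density of the units, and its sign gives the sign of their output weights. In (a), no relation between the width and the sample size is needed. The limit is carried by $\partial\Theta$, so the analogue of the uniformity assumption of Sonoda et al. (2021a) is false for global minimizers in our setting.

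**Fixed Base Measure.** Now let $\lambda$ be a $\sigma$-finite Borel measure on all of $\mathbb R^m\times\mathbb R$ with $R_\sigma[\mathcal D]\subset L^2(\lambda)$. For bounded $\sigma$, every finite measure qualifies. We say that $\gamma\in L^2(\lambda)$ represents a tempered distribution $g$ if
$$\int R_\sigma[\phi]\,d\Gamma=\int g\phi\,dx\qquad(\phi\in\mathcal D)\tag{8}$$
holds with $\Gamma=\gamma\lambda$. This is the equation $S[\gamma\lambda]=g$ modulo polynomials, in a form that makes sense for infinite $\lambda$. Let $\gamma_g$ be the representing coefficient of least $L^2(\lambda)$ norm, which is the one selected by a ridge penalty.

**Theorem 4.5.** *Let $\ell$ be the density of the absolutely continuous part of $\lambda$.*

*(i) Suppose that $\rho$ is admissible and that, for every $g\in\mathcal D$, the coefficient $\gamma_g$ exists and*
$$\gamma_g\,d\lambda=R_\rho[g]\,da\,db.\tag{9}$$
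*Then there is $s\in\mathbb R$ with $C_s<\infty$ such that, for each $\tau\ne0$ and almost everywhere,*
$$\ell(a,b)=\ell(a)>0,\qquad\ell(\tau a)=|\tau|^{-s}\ell(a),\qquad\widehat\rho(\omega)=C_s^{-1}|\omega|^s\widehat\sigma(\omega).\tag{10}$$

*(ii) Conversely, let $\lambda$ be absolutely continuous, let (10) hold with $C_s<\infty$, and let $\ell(a)$ and $1/\ell(a)$ be locally integrable on $\mathbb R^m\setminus\{0\}$. Then every $g\in\mathcal D$ is representable, and (9) holds for every representable $g$.*

Part (ii) follows from a Plancherel identity for homogeneous measures, of the kind used by Sonoda et al. (2026). Our contribution is the necessity in (i). It shows that no finite base measure satisfies (9). It also corrects a remark of Sonoda et al. (2018) that any admissible $\rho$ is optimal for the Lebesgue measure. In that case the condition $R_\sigma[\mathcal D]\subset L^2(\lambda)$ means $C_0<\infty$, and only $\widehat\rho=\widehat\sigma/C_0$ is optimal.

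## 5 Conclusion

For self-decomposable activations, the global optimum with a trained hidden layer is the ridgelet transform (5) of the fitted function, and finite minimizers place their units according to its modulus. Self-decomposability is also necessary for any linear formula for optimal measures. With a fixed hidden layer, the corresponding condition is that the base measure be a power law.

These results describe global minimizers and do not assert that gradient descent finds them. We have not obtained a rate in Theorem 4.4. Rates, and penalties on the hidden weights in place of the constraint $a\in K$, are left for future work.

## A Optimization Problem in Spaces of Measures

The facts in this appendix hold for every activation in our class.

**Lemma A.1.** *(a) Let $\alpha$ be a finite signed measure on $\mathbb R^m$ that has a finite first moment and annihilates affine functions. Then $w\mapsto\int\sigma_w\,d\alpha$ belongs to $C_0(\Theta)$. In particular, $R_\sigma[\mathcal D]\subset C_0(\Theta)$.*

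*(b) A finite signed measure $\Gamma$ on $\Theta$ represents a Lipschitz function $g$ if and only if (8) holds.*

*(c) If $\sup_n\|\Gamma_n\|<\infty$, then along a subsequence $\Gamma_n\to\Gamma$ vaguely and $S[\Gamma_n]\to g\equiv S[\Gamma]$ locally uniformly.*

*Proof.* (a) As $b\to\pm\infty$, we have $\sigma_w(x)\to\sigma'(\mp\infty)\,a\cdot x$ uniformly in $a\in K$. Apply dominated convergence with the bound $C|x|$.

(b) By Fubini's theorem, (8) says that the Fourier transform of $g-S[\Gamma]$ is supported at the origin. Such a function is a polynomial, and a Lipschitz polynomial is affine.

(c) The functions $S[\Gamma_n]$ are uniformly Lipschitz and vanish at zero. Use the Banach–Alaoglu and Arzelà–Ascoli theorems, and pass to the limit in (8) by (a). ∎

The next statement is the usual dual certificate for total variation penalties; compare Duval and Peyré (2015).

**Proposition A.2.** *Problem (7) has a minimizer $(g,\Gamma)$, and $g$ is unique as an element of $L^2(\mu)$. For any minimizer, $f-g$ is orthogonal to affine functions in $L^2(\mu)$. The function $\eta(w)=\int(f-g)\sigma_w\,d\mu$ satisfies $|\eta|\le\beta\|\Gamma\|$ on $\Theta$, with equality $|\Gamma|$-almost everywhere.*

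*Proof.* Along a minimizing sequence, $\|\Gamma_n\|$ is bounded. By Lemma A.1(c) and dominated convergence, a subsequence of $S[\Gamma_n]$ converges in $L^2(\mu)$. The affine parts are bounded in a finite-dimensional subspace of $L^2(\mu)$, so they converge along a further subsequence. Vague lower semicontinuity of the norm gives existence. Strict convexity of the squared error gives uniqueness of $g$.

Varying the affine part gives the orthogonality. Replacing $\Gamma$ by $\Gamma+t\delta_w$ and letting $t\to0$ from both sides gives $|\eta(w)|\le\beta\|\Gamma\|$. Replacing $\Gamma$ by $(1+t)\Gamma$ gives $\int\eta\,d\Gamma=\beta\|\Gamma\|^2$, which forces equality almost everywhere. ∎

## B Proofs

### B.1 Proposition 4.1

(a) By (D2), $\widehat\sigma(\omega)=0$ implies $\widehat\sigma(\omega/r)=0$ for all $0<r<1$. If there is a zero, the positive zeros therefore form an interval $[\omega_0,\infty)$, and $\omega_0>0$ because $\sigma$ is not affine. Then $\widehat{k_r}(r\omega_0)=0$, whereas $\widehat{k_r}(r\omega_0/3)\to1$ as $r\uparrow1$.

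Put $u_r(z)=e^{-ir\omega_0z/3}\,(dk_r/d|k_r|)(z)$, so that $|u_r|=1$ and $\int u_r\,d|k_r|\to1$. Since $\|k_r\|\le1$, we get $\|k_r\|\to1$ and $\int|1-u_r|^2d|k_r|\to0$. Hence $\int u_r^3\,d|k_r|\to1$. But this integral equals $\widehat{k_r}(r\omega_0)=0$, a contradiction.

(b) Let $t=r^{1/n}$. By telescoping, $\widehat{k_r}(\omega)=\prod_{j=0}^{n-1}\widehat{k_t}(\omega/t^j)$. So $|k_r|$ is dominated by the convolution of the corresponding dilates of $|k_t|$. That convolution has mass at most $1=\|k_r\|$, so the two measures coincide. In other words, $|k_r|$ is the law of $\sum_{j<n}t^{-j}Z_j$, where the $Z_j$ are independent with law $|k_t|$.

Suppose that the support of $k_r$ has finite diameter $d$. Diameters add under convolution of probability measures, so the support of $Z_j$ has diameter at most $d/n$. The variance of $|k_r|$ is then at most $d^2/(nr^2)$ for every $n$. Thus $k_r=\pm\delta_z$ for some $z$, and $h(\omega/r)=h(\omega)$. This contradicts (1). ∎

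### B.2 Proposition 4.2

Let $\Gamma$ be symmetric and carried by $\partial\Theta$, with $S[\Gamma]\equiv0$. By (4), (8) and complex linearity,
$$\iint\Phi(\omega a)\,\overline{\widehat\sigma(\omega)}\,e^{i\omega b}\,d\omega\,d\Gamma(a,b)=0$$
for all $\Phi\in C_c^\infty(\mathbb R^m\setminus\{0\})$. By uniform approximation, the same holds for $\Phi\in C_c(\mathbb R^m\setminus\{0\})$. Since $\widehat\sigma(-\omega)=\epsilon\widehat\sigma(\omega)$ and $\widetilde\Gamma=\epsilon\Gamma$, the half-lines $\omega>0$ and $\omega<0$ contribute equally.

For $\omega>0$ we may prescribe $\Phi(\omega a)\overline{\widehat\sigma(\omega)}=\chi(a)F(\omega)$, with any real $\chi\in C(\partial K)$ and any $F\in C_c(0,\infty)$. Hence $\int\chi(a)e^{i\omega b}d\Gamma=0$ for $\omega>0$. Conjugation and continuity extend this to all $\omega$, so $\Gamma=0$. This proves uniqueness.

Now let $f$ be regular. Then $R_{\rho^*}[f](a,\cdot)$ is bounded in $L^2((1+b^2)db)$, hence in $L^1(db)$, uniformly in $a$. So (5) is a finite measure. It is symmetric because $\widehat{\rho^*}(-\omega)=\epsilon\widehat{\rho^*}(\omega)$. Parseval's identity in $b$ gives
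$$\int R_\sigma[\phi]\,d\mathcal R[f]=\frac1{2(2\pi)^m}\int_{\partial K}\int_{\mathbb R}\widehat f(\omega a)\overline{\widehat\phi(\omega a)}\,|\omega|^{m-1}d\omega\,d\nu(a)=\int f\phi\,dx.$$
By Lemma A.1(b), this measure represents $f$. ∎

### B.3 Theorem 4.3(i)

**Sweeping to the Boundary.** Put $k_1=\delta_0$. For a bounded Borel function $\psi$ on $\partial\Theta$, define
$$\Pi\psi(ra,b)=\int\psi(a,b/r+z)\,dk_r(z)\quad(a\in\partial K,\ 0<r\le1),\qquad\Pi\psi(0,b)=0.$$
The measures $k_r$ are bounded, and $\widehat{k_r}(\omega)$ is continuous in $r$ for $\omega\ne0$. So $r\mapsto k_r$ is vaguely continuous, and $\Pi$ is a measurable kernel of norm at most one. The formula $\int\psi\,d\Pi^*\Gamma=\int\Pi\psi\,d\Gamma$ defines a measure on $\partial\Theta$ with $\|\Pi^*\Gamma\|\le\|\Gamma\|$.

Substitute $t=a\cdot x-b/r$ in (2). This shows that every function $\eta$ of the form in Lemma A.1(a) satisfies
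$$\eta=\Pi(\eta|_{\partial\Theta}).\tag{11}$$
Let $\Gamma$ represent $g$. Applying (11) to $R_\sigma[\phi]$, we see that $(\Pi^*\Gamma)^\circ$ also represents $g$. By Proposition 4.2,
$$(\Pi^*\Gamma)^\circ=\mathcal R[g].\tag{12}$$
Thus $\mathcal R[g]$ exists, and $\|\mathcal R[g]\|\le\|\Gamma\|$ for every such $\Gamma$. Hence it is optimal.

**A Maximum Principle.** Let $(g,\Gamma)$ minimize (7). If $\Gamma=0$, then $g$ is affine and $\mathcal R[g]=0$. Otherwise, take $\eta$ from Proposition A.2. It lies in $C_0(\Theta)$, satisfies (11), and has $\max|\eta|=\beta\|\Gamma\|>0$.

Suppose that $|\eta|$ attains its maximum at $(ra,b)$, with $a\in\partial K$ and $0\le r<1$. Then $r>0$, because $\eta(0,b)=0$. By (11), $\|k_r\|=1$ and $|\eta(a,b/r+z)|=\max|\eta|$ on $\operatorname{supp}k_r$. This support is unbounded by Proposition 4.1(b), which contradicts $\eta\in C_0(\Theta)$.

Therefore $\Gamma$ is carried by $\partial\Theta$, and $\Gamma^\circ=\mathcal R[g]$ by Proposition 4.2. We have $|\Gamma^\circ|\le(|\Gamma|+|\widetilde\Gamma|)/2$, and both sides have mass $\|g\|_{\mathcal V}=M$, so they are equal. The formulas for $\lambda$ and $\gamma$ follow from § 2.5. Existence of a minimizer and uniqueness of $f_\beta$ follow from Proposition A.2. ∎

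### B.4 Theorem 4.3(ii)

Let $X$ be the closure of $R_\sigma[\mathcal D]$ in $C_0(\Theta)$. By Lemma A.1(b), the space $\mathcal V$ modulo affine functions is isometric to $X^*$. Its unit ball $\mathcal B$ is weak-$*$ compact and metrizable. It is the closed convex hull of the compact set $\{\pm\sigma_w:w\in\Theta\}\cup\{0\}$.

We use three facts about metrizable compact convex sets (Phelps, 2001, §§ 1 and 3).

- The extreme points lie in every compact set that generates the convex set (Milman).
- An extreme point is the barycenter only of its own Dirac measure (Bauer).
- Every point is the barycenter of a probability measure carried by the extreme points (Choquet).

Let $E$ be the set of $a\in K$ for which $\sigma_{(a,0)}$ is extreme in $\mathcal B$. Translations and the reflection of $x$ are isometries of $\mathcal V$. Hence $E=-E$, $0\notin E$, and the extreme points are exactly the $\pm\sigma_{(a,b)}$ with $a\in E$.

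**Step 1: Averaging.** Let $\Lambda$ be the given linear map. It is an isometry modulo affine functions. Write $T_y$ both for $g\mapsto g(\cdot-y)$ and for the push-forward of measures by $(a,b)\mapsto(a,b+a\cdot y)$. The abelian group $\mathbb R^m$ has an invariant mean on its bounded functions. Define $\Lambda'$ by
$$\int\psi\,d\Lambda'g=\operatorname{mean}_y\int\psi\,d(T_{-y}\Lambda T_yg),\qquad\psi\in C_0(\Theta).$$
Then $\Lambda'$ is linear, $\|\Lambda'g\|\le\|g\|_{\mathcal V}$, and $\Lambda'g$ represents $g$ by (8). It also commutes with translations. We replace $\Lambda$ by $\Lambda'$.

**Step 2: Extreme Weights Are Preserved.** For $u\in L^1(\mathbb R)$, put $g_{a,u}=\int\sigma_{(a,b)}u(b)\,db$. We claim that, for $a\in E$, the measure $\Lambda g_{a,u}$ is carried by $\{\pm a\}\times\mathbb R$. If (D1) fails, we claim that it is carried by $\{a\}\times\mathbb R$.

We follow the approximate identity argument of Wendel (1952). Let $u_n$ be probability densities shrinking to zero, and let $\Gamma_a$ be a vague subsequential limit of $\Lambda g_{a,u_n}$. Then $\|\Gamma_a\|\le1$, and $\Gamma_a$ represents $\sigma_{(a,0)}$. Choose $y$ with $a\cdot y=1$. We have $g_{a,u*u_n}=\int u(z)T_{zy}g_{a,u_n}dz$ as a Bochner integral. Applying $\Lambda$ and passing to the limit against $C_0(\Theta)$ gives
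$$\Lambda g_{a,u}=\int u(z)\,T_{zy}\Gamma_a\,dz.$$

Since $\sigma_{(a,0)}$ is extreme, $\|\Gamma_a\|=1$. By Bauer's theorem, $\Gamma_a$ is carried by those $(a',b')$ for which $\sigma_{(a',b')}\equiv\pm\sigma_{(a,0)}$. Comparing Fourier transforms away from the origin gives $a'=ra$ with $r\ne0$ and $h(\omega/r)=h(\omega)$. So $r=\pm1$ by (1), and the case $r=-1$ implies (D1). Translations do not change the hidden weight, so the claim follows.

**Step 3: Disjoint Spectra.** Fix $a_0\in\partial K$, and put
$$I=\{r\in(0,1]:ra_0\in E\},\qquad U=\{\omega>0:\widehat\sigma(\omega)\ne0\}.$$
Let $0<r\le1$, and let $F\ne0$ be real with $\widehat F\in C_c^\infty(rU\cup-rU)$. Division of Fourier transforms shows that $F(a_0\cdot x)\equiv g_{ra_0,u}\equiv g_{-ra_0,u'}$ for some Schwartz functions $u,u'$. The image of this function under $\Lambda$ is nonzero, so it cannot be carried by each of two disjoint sets.

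Step 2 therefore has two consequences. First, the open sets $rU$, $r\in I$, are pairwise disjoint, so $I$ is countable. Second, (D1) holds if $I\ne\emptyset$.

**Step 4: There Is Only One Extreme Scale.** Let $0<r\le1$, and apply Choquet's theorem to $\sigma_{(ra_0,0)}$. Probability measures lift through continuous surjections of compact metric spaces. We apply this to $(\pm1,w)\mapsto\pm\sigma_w$, with $\Theta$ compactified by one point, which is sent to $0$. We obtain a representing measure $\Gamma$ carried by $E\times\mathbb R$, with $\|\Gamma\|\le1$.

The restriction of $\Gamma$ to $a\in\mathbb Ra_0$ still represents $\sigma_{(ra_0,0)}$. Indeed, multiplying $\widehat\phi$ by $\chi_n(\xi)=(\xi\cdot a_0/(|\xi||a_0|))^{2n}$ multiplies $R_\sigma[\phi]$ by $\chi_n(a)$, and we let $n\to\infty$ in (8). Taking Fourier transforms of second derivatives along $a_0$ now gives
$$\frac1r\widehat\sigma\Bigl(\frac\omega r\Bigr)=\sum_{t\in I\cup-I}\frac1{|t|}\widehat\sigma\Bigl(\frac\omega t\Bigr)\widehat{\alpha_t}\Bigl(\frac\omega t\Bigr),\qquad\sum_t\|\alpha_t\|\le1,\tag{13}$$
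where $\alpha_t$ is the part of $\Gamma$ over $ta_0$.

It follows that $rU\subset\bigcup_{t\in I}tU$ for every $0<r\le1$. So the interval $(0,\sup U)=\bigcup_{0<r\le1}rU$ is the disjoint union of the nonempty open sets $tU$, $t\in I$. By connectedness, $I=\{r_0\}$ is a single point. In particular (D1) holds, and we take $t_0=0$.

With $r=1$, equation (13) gives $h(\omega)\le h(\omega/r_0)$, so $r_0=1$ by (1). For general $r$, equation (13) is then (D2) with $k_r=\alpha_1+\epsilon\widetilde{\alpha}_{-1}$. ∎

### B.5 Theorem 4.4

Write $P_n$ for the empirical mean, and put
$$D(\theta)^2=P_n(g_\theta-g^*)^2,\qquad B(\theta)^2=\frac1p\sum_jc_j^2.$$
Let $D_n$ and $B_n$ be the values at $\theta_n$. Since $\mu$ is determining, the Gram matrix of $(1,x)$ is positive definite. By the law of large numbers, almost surely for large $n$, the coefficients of the affine part satisfy
$$|q|\le C(D(\theta)+B(\theta)+1)\quad\text{for all }\theta.\tag{14}$$

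**A Comparison Network.** We use Maurey's sampling argument (see Barron, 1993). Draw $w_j$ independently from $|\mathcal R[g^*]|/M$. Let $c_j=\pm M$ according to the sign of $\mathcal R[g^*]$ at $w_j$, and take $q=g^*-S[\mathcal R[g^*]]$. The expected squared $L^2(\mu)$ distance of this network from $g^*$ is at most $C/p$. Fix a realization $\theta_n^0$ within this bound. Then $B(\theta^0_n)=M$, and $D(\theta_n^0)^2=O_P(1/p)$ by Markov's inequality.

In case (a), comparison with $\theta_n^0$ gives
$$L_n(\theta_n)\le\mathbb E e_1^2+\|f-g^*\|^2_{L^2(\mu)}+\beta M^2+o_P(1).\tag{15}$$

**The Noise in Case (b).** Put
$$Z_n=|P_ne|+\sum_{k=1}^m\sup_H|P_n(e\,x^{(k)}1_H(x))|,$$
where $x^{(k)}$ is the $k$-th coordinate and $H$ ranges over the open half-spaces and $\mathbb R^m$. For a pointwise measurable VC-subgraph class of centered functions with square-integrable envelope, the expected supremum of $|P_n(\cdot)|$ is $O(n^{-1/2})$ (van der Vaart and Wellner, 1996, Theorems 2.6.7 and 2.14.1). Hence $Z_n=O_P(n^{-1/2})=o_P(\beta_n)$.

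We have
$$\sigma_w(x)=(a\cdot x)\Bigl(\sigma'(-\infty)+\int_0^1\!\!\int1\{t\,a\cdot x-b>z\}\,d\sigma''(z)\,dt\Bigr),$$
so $\sup_w|P_n(e\sigma_w)|\le CZ_n$. Together with (14), this gives $|P_ne(g_\theta-f)|\le Z_n'(D(\theta)+B(\theta)+1)$ for all $\theta$, where $Z_n'$ is a constant multiple of $Z_n$. Also,
$$L_n(\theta)-P_ne^2=D(\theta)^2+\beta_nB(\theta)^2-2P_ne(g_\theta-f).$$
Comparing $\theta_n$ with $\theta_n^0$ and completing squares, we obtain
$$(D_n-Z_n')^2+\beta_n(B_n-Z_n'/\beta_n)^2\le\beta_n(M^2+o_P(1)).\tag{16}$$
Thus $D_n=o_P(1)$ and $B_n\le M+o_P(1)$.

**Identification of the Limit.** By the subsequence criterion for convergence in probability, we may assume that all the $o_P$ terms converge almost surely. Fix an outcome for which they converge, the laws of large numbers used above hold, and the empirical data distribution converges weakly. By (14)–(16), the $B_n$ and the affine parts are bounded.

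Let $\Gamma_n=(p^{-1}\sum_jc_j\delta_{w_j})^\circ$. By Lemma A.1(c), every subsequence has a further subsequence along which $\Gamma_n\to\Gamma$ vaguely, $g_{\theta_n}\to g\equiv S[\Gamma]$ locally uniformly, and $B_n\to B\ge\|\Gamma\|$. The limit $\Gamma$ is symmetric. We claim that
$$\Gamma=\mathcal R[g^*],\qquad B=M.\tag{17}$$
By inserting compactly supported cutoffs, we see that the lower limit of each empirical squared error is at least the corresponding population error of $g$.

In case (a), inequality (15) therefore gives $\|f-g\|^2_{L^2(\mu)}+\beta B^2\le\|f-g^*\|^2_{L^2(\mu)}+\beta M^2$. So $(g,\Gamma)$ minimizes (7) and $B=\|\Gamma\|$. Theorem 4.3(i) yields (17).

In case (b), we get $g=f$ on $\operatorname{supp}\mu$, hence everywhere. Therefore $M\le\|\Gamma\|\le B\le M$. Since $h$ is positive and nonincreasing on $(0,\infty)$, we have $\widehat{\rho^*}(\omega)=O(|\omega|^m)$ at zero. It follows that $\int R_{\rho^*}[f](a,b)\,db=0$ for every $a\in\partial K$.

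Let $\psi$ be the sign of a symmetric Borel version of $R_{\rho^*}[f]$. On no line $\{a\}\times\mathbb R$ is $\psi$ almost everywhere $1$, or almost everywhere $-1$. By strictness, $|\Pi\psi|<1$ off $\partial\Theta$. On the other hand, (12) gives
$$\|\Gamma\|=M=\int\psi\,d\mathcal R[f]=\int\Pi\psi\,d\Gamma.$$
So $\Gamma$ is carried by $\partial\Theta$, and (17) follows from Proposition 4.2.

**Convergence of the Scatter Plot.** We have $\|\Gamma_n\|\le\int|c|\,d\pi_n\le B_n$. By (17), $\int|c|\,d\pi_n\to M$, and hence $\int(|c|-M)^2d\pi_n\to0$.

Let $\lambda_n^+$ and $\lambda_n^-$ be the $w$-marginals of $\pi_n$ restricted to $c\ge0$ and to $c<0$. Then $\|\Gamma_n-M(\lambda_n^+-\lambda_n^-)\|\to0$. Any vague limits $\lambda^\pm$ have combined mass at most one and satisfy $M(\lambda^+-\lambda^-)=\Gamma$. Since $\|\Gamma\|=M$, this forces $\lambda^\pm=\Gamma^\pm/M$. No mass is lost, so the convergence is weak. Together with the concentration of $|c|$ at $M$, this proves the theorem. ∎

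### B.6 Theorem 4.5

We first prove (i).

**Step 1: A Growth Bound.** For each $(a_0,b_0)$ with $a_0\ne0$, some $g\in\mathcal D$ has $R_\rho[g]\ne0$ near that point. So (9) implies $\ell>0$ almost everywhere. Put $v=1/\ell$. Then $N(g)^2:=\int|R_\rho[g]|^2v\,da\,db=\|\gamma_g\|^2$ is finite.

Consider the Fréchet space of those $g\in\mathcal D$ whose spectra lie in a fixed compact annulus. On it, $N$ is a seminorm that is lower semicontinuous by Fatou's lemma, hence continuous by Baire's theorem. Thus, for each $g$, there is $k\ge0$ with $N(g(\cdot-za_0))^2\le C(1+|z|)^k$ for $z\in\mathbb R$.

Choose $g$ with $R_\rho[g](a_0,0)\ne0$. Translation replaces $R_\rho[g](a,b)$ by $R_\rho[g](a,b-z\,a\cdot a_0)$. Integrating the last bound against $(1+|z|)^{-k-2}dz$, we find a neighborhood $V$ of $a_0$ such that
$$\int_{V\times\mathbb R}v(a,b)(1+|b|)^{-k-2}\,da\,db<\infty.\tag{18}$$

**Step 2: Self-Adjointness.** We complexify the spaces. Let $G(a,b)=\chi(a)F(b)$, with real $\chi\in C_c^\infty(\mathbb R^m\setminus\{0\})$ and $\widehat F\in C_c^\infty(\mathbb R\setminus\{0\})$. By (18), $G\,da\,db=\gamma\,d\lambda$ for some $\gamma\in L^2(\lambda)$. By Parseval's identity, $\gamma$ represents the function $g\in\mathcal D$ given by
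$$\widehat g(\xi)=(2\pi)^{m-1}\int\chi(\xi/\omega')\widehat F(\omega')\widehat\sigma(\omega')|\omega'|^{-m}d\omega'.$$
Now $\gamma_g$ is the orthogonal projection of $\gamma$ onto the closure of $R_\sigma[\mathcal D]$. So (9) shows that the operator $PG:=R_\rho[g]$ is symmetric in $L^2(v\,da\,db)$. The substitution $\omega'=\omega/\tau$ gives $PG(a,b)=\int\chi(\tau a)\,Q_\tau F(b)\,d\tau$, where
$$\widehat{Q_\tau F}(\omega)=\kappa_\tau(\omega)\widehat F(\omega/\tau),\qquad\kappa_\tau(\omega)=(2\pi)^{m-1}|\tau|^{m-2}|\omega|^{1-m}\,\overline{\widehat\rho(\omega)}\,\widehat\sigma(\omega/\tau).$$

Put $\langle F_1,F_2\rangle_a=\int F_1\overline{F_2}\,v(a,b)\,db$. Write out the symmetry of $P$ for $\chi_1F_1$ and $\chi_2F_2$, and change variables $(a,\tau)\mapsto(\tau a,1/\tau)$ on one side. The products $\chi_1(\tau a)\chi_2(a)$ determine locally integrable functions of $(a,\tau)$, because $(a,\tau)\mapsto(\tau a,a)$ is a closed embedding into $(\mathbb R^m\setminus\{0\})^2$. Hence
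$$\langle Q_\tau F_1,F_2\rangle_a=|\tau|^{m-2}\langle F_1,Q_{1/\tau}F_2\rangle_{\tau a}\tag{19}$$
almost everywhere. By (18), both sides are continuous in $\tau\ne0$ with values in $L^1_{\rm loc}(\mathbb R^m\setminus\{0\})$. So, for every $\tau\neq0$, identity (19) holds for almost every $a$. By separability, it holds simultaneously for all $F_1,F_2$.

**Step 3: Independence of the Bias.** Take $\tau=1$, and let $\widehat v$ be the Fourier transform of the tempered function $v(a,\cdot)$. Then (19) says that the distribution
$$\bigl(\kappa_1(\omega)-\overline{\kappa_1(\omega+\zeta)}\bigr)\,\widehat v(\zeta)$$
vanishes on $\{\omega\ne0,\ \omega+\zeta\ne0\}$. If some $\zeta\ne0$ belonged to $\operatorname{supp}\widehat v$, then $|\kappa_1|$ would be periodic. This is impossible, because admissibility gives $0<\int|\kappa_1(\omega)|\,d\omega/|\omega|<\infty$.

Hence $\operatorname{supp}\widehat v=\{0\}$, and so $\kappa_1$ is real. The same integral bound shows that $\kappa_1'(\omega_1)\ne0$ for some $\omega_1\ne0$. Near $(\omega_1,0)$, the first factor above is $\zeta$ times a nonvanishing smooth function. Thus $\zeta\widehat v=0$, which means that $v=v(a)$.

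**Step 4: Homogeneity.** Parseval's identity now turns (19) into
$$v(a)\,\overline{\widehat\rho(\omega)}\,\widehat\sigma(\omega/\tau)=v(\tau a)\,\widehat\rho(\omega/\tau)\,\overline{\widehat\sigma(\omega)}.\tag{20}$$
Fix $\omega_0>0$ with $\kappa_1(\omega_0)\ne0$. For $\tau$ near $1$, equation (20) gives $v(\tau a)=c(\tau)v(a)$ almost everywhere, with $c$ positive and continuous. The $\tau>0$ for which such a constant exists form a group, on which $c$ is multiplicative. Therefore $c(\tau)=\tau^s$ for some $s$ and all $\tau>0$.

Taking $\omega=\omega_0$ in (20) and varying $\tau$ gives $\widehat\rho(\omega)=c_0\,\omega^s\widehat\sigma(\omega)$ for $\omega>0$. The constant $c_0$ is real because $\kappa_1$ is real. By conjugation, $\widehat\rho=c_0|\omega|^s\widehat\sigma$ on both half-lines. Admissibility gives $C_s<\infty$ and $c_0=1/C_s$. Finally, (20) with $\tau=-1$ gives $v(-a)=v(a)$. This proves (10).

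**Sufficiency.** Under the assumptions of (ii), Parseval's identity in $b$ and the substitution $\xi=\omega a$ give
$$\langle R_\sigma[u],R_\sigma[\phi]\rangle_{L^2(\lambda)}=\frac{C_s}{(2\pi)^m}\int\widehat u\,\overline{\widehat\phi}\,\ell\,d\xi\qquad(u,\phi\in\mathcal D).$$
By completion, the closure of $R_\sigma[\mathcal D]$ consists of the functions $R_\sigma[u]$ defined by (4) with $\widehat u\in L^2(\ell)$. Such a function represents $g$ exactly when $\widehat g=C_s\ell\,\widehat u$ off the origin. So $g$ is representable exactly when $\widehat g\in L^2(1/\ell)$ there, which includes every $g\in\mathcal D$.

In that case $\gamma_g=R_\sigma[u]$, and the Fourier transform of $\ell\gamma_g$ in $b$ is
$$\frac{\ell(a)}{C_s\,\ell(\omega a)}\,\widehat g(\omega a)\overline{\widehat\sigma(\omega)}=\widehat g(\omega a)\overline{\widehat\rho(\omega)}.$$
This is (9). ∎
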